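# Sharp Candidate-Set Bounds for Boundary-Point Screening in $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary-point screening (Lyu, Xiao and Jia, 2026) certifies two-point local optimality in $k$-means by searching only $m$ retained samples out of $n$. Its known guarantee is $m=O_{\mathbb P}(\log n)$ for bounded densities with bounded support and for Gaussian mixtures, provided that every cluster holds a fixed fraction of the data. We determine the optimal rate. For every density with a Gaussian envelope, the same occupancy condition gives $m\le 16dk\log n/\log\log n$ with probability tending to one, uniformly over one-point local optima. For $d=k=2$, the standard Gaussian and the uniform distribution on a disc force every safe screening rule to retain this order of samples. Under a regularity condition, which holds when the population stationary points are nondegenerate, we prove $m=O_{\mathbb P}(1)$, as Lyu et al. conjectured. The number of one-point local optima is then also $O_{\mathbb P}(1)$. Almost every Gaussian mixture with at least $2dk$ components is regular. Finally, we remove the occupancy assumption for all Gaussian mixtures and for bounded densities with compact convex support.

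## 1 Introduction

The $k$-means problem asks for a partition of $n$ points in $\mathbb R^d$ with the smallest within-cluster sum of squares, and is usually treated by local search. Hartigan-type methods stop at a *D-local* state, where moving a single sample cannot lower the objective (Telgarsky and Vattani, 2010; Li et al., 2025). The BPS-2PLS algorithm of Lyu et al. (2026) also excludes improving moves of two samples. At each D-local state it discards samples that provably belong to no improving pair, and then searches the remaining $m$ candidates.

The main theorem of Lyu et al. (Theorem 7.2) states that $m=O_{\mathbb P}(\log n)$, uniformly over D-local states whose clusters all have at least $\alpha n$ samples. It gives no lower bound under sampling, does not show that the occupancy condition is ever met, and does not bound the number of screening rounds. Their Appendix G.3 conjectures that $m=O_{\mathbb P}(1)$ for the algorithm's outputs under suitable assumptions.

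Their proof counts samples in all thin slabs at once. It cannot give a constant bound, since some slab of width $1/n$ is always crowded. We use the fact that a slab matters only if it surrounds the boundary of an empirical fixed point. Conditionally on the samples near a proposed boundary, the other samples satisfy the $dk$ centroid equations to accuracy $1/n$ with probability only $O(n^{-dk/2})$. Near a nondegenerate population stationary point, there are $O(n^{dk/2})$ configurations to consider at this accuracy. The two factors cancel.

Our contributions are the following.

- We improve the uniform bound to $O(\log n/\log\log n)$ for a larger class of distributions, and prove a matching lower bound for all safe screening rules.
- We prove $O_{\mathbb P}(1)$ bounds on the number of candidates and on the number of D-local states for regular distributions, and show that regularity is generic.
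- We prove that occupancy is automatic for Gaussian mixtures and for convex supports. For regular distributions of these types, BPS-2PLS needs $O_{\mathbb P}(1)$ screening rounds from every initialization.

## 2 Related Work

The closest work is that of Lyu et al. (2026), and we know of no later improvement of their bound. We analyze their certificate unchanged, and we reuse their decomposition of two-point gains and their argument for center separation. Manthey and Röglin (2009) bound the number of perturbed points near the bisectors met by Lloyd's algorithm, but at distances far below the scale $1/n$ needed here.

Nondegeneracy of the population Hessian is the classical hypothesis of Pollard's (1982) central limit theorem for global $k$-means optima. Mei et al. (2018) match empirical and population critical points for smooth losses, a class that excludes the $k$-means loss. Blanchard et al. (2025) show that heavy tails can create very small clusters, so automatic occupancy requires an assumption on the distribution.

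Our upper bound is a discrete version of Kac–Rice counting (Azaïs and Wschebor, 2009). That method has been applied to other empirical risks by Asgari et al. (2025) and Wang et al. (2026). The genericity proof uses a dimension count in the manner of Sontag (2002). The lower bound uses the isolation argument of Mulmuley et al. (1987), in the continuous form of Beier and Vöcking (2006), and a resampling step modeled on sprinkling in random graphs.

## 3 Problem Setup and Preliminaries

Fix $k\ge2$ and $d\ge1$. A state $z\in[k]^n$ divides the samples $x_1,\dots,x_n$ into nonempty clusters $\mathcal I_a$, with sizes $n_a$ and means $\mu_a$. Write $\mu(z)=(\mu_1,\dots,\mu_k)$, $n_{\min}=\min_a n_a$ and $D_{ia}=\|x_i-\mu_a\|^2$. The objective is $F(z)=\sum_iD_{i,z_i}$. If $s=z_i$ and $n_s\ge2$, moving sample $i$ to cluster $a\neq s$ lowers $F$ by

$$
g_i(a)=D_{is}-D_{ia}+\frac{D_{is}}{n_s-1}+\frac{D_{ia}}{n_a+1}. \tag{1}
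$$

The state is *D-local* if all these gains are nonpositive.

**The certificate.** We recall the screening certificate for $n_{\min}\ge4$, in the form derived in Appendix E.1 of Lyu et al. With $q_\ell=\langle x_i-\mu_\ell,x_j-\mu_\ell\rangle$, put

$$
\begin{aligned}
I^-_\ell&=\frac{2q_\ell}{n_\ell-2}+\frac{D_{i\ell}+D_{j\ell}}{(n_\ell-1)(n_\ell-2)},\qquad
I^+_\ell=\frac{2q_\ell}{n_\ell+2}-\frac{D_{i\ell}+D_{j\ell}}{(n_\ell+1)(n_\ell+2)},\\
J_\ell(i,j)&=-\frac{2q_\ell}{n_\ell}-\frac{D_{i\ell}}{n_\ell(n_\ell-1)}+\frac{D_{j\ell}}{n_\ell(n_\ell+1)}.
\end{aligned}\tag{2}
$$

**Table 1.** Partners $j$ and their destinations $b$ for the move $i:s\to a$. Only rows 1 and 4 are used when $k=2$.

| Partner | Destination | Interaction $I$ | Coefficient $\eta$ | Pivot $o$ |
|---|---|---|---|---|
| $j\in\mathcal I_s$ | $b=a$ | $I_s^-+I_a^+$ | $-\frac1{n_s-2}-\frac1{n_a+2}$ | $\mu_s$ |
| $j\in\mathcal I_s$ | $b\notin\{s,a\}$ | $I_s^-$ | $-\frac1{n_s-2}$ | $\mu_s$ |
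| $j\in\mathcal I_a$ | $b\notin\{s,a\}$ | $J_a(j,i)$ | $\frac1{n_a}$ | $\frac{\mu_s+\mu_a}2$ |
| $j\in\mathcal I_a$ | $b=s$ | $J_s(i,j)+J_a(j,i)$ | $\frac1{n_s}+\frac1{n_a}$ | $\frac{\mu_s+\mu_a}2$ |
| $j\notin\mathcal I_a$ | $b=a$ | $I_a^+$ | $-\frac1{n_a+2}$ | $\mu_a$ |
| $j\notin\mathcal I_s$ | $b=s$ | $J_s(i,j)$ | $\frac1{n_s}$ | $\mu_s$ |

For $j\ne i$, the joint move has exact gain $g_i(a)+g_j(b)+I$. The certificate $U_i$ is the maximum of

$$
g_i(a)+g_j(b)+I+2\eta\langle x_i-o,x_j-o\rangle+2|\eta|\,\|x_i-o\|\,\|x_j-o\| \tag{3}
$$

over $a\ne s$ and all choices in Table 1, including $j=i$. The candidate set is $\mathcal B(z)=\{i:U_i>0\}$, and $m(z)=|\mathcal B(z)|$.

Let $m^*(z)$ count the samples that belong to some improving two-point move. A screening rule is *safe* if it retains all of them. Lyu et al. prove that their rule is safe at D-local states, so $m^*(z)\le m(z)$.

**The sampling model.** The samples are i.i.d. from a fixed distribution $P$ whose density satisfies

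$$
f(x)\le C_0e^{-\|x\|^2/C_0} \tag{T}
$$

for some $C_0>0$. This covers both classes of Lyu et al.: bounded densities with bounded support, and Gaussian mixtures. Our mixtures always have finitely many components with nonsingular covariances. For $\alpha\in(0,1/k]$, define

$$
\mathcal Z_{n,\alpha}=\{z:\ z\text{ is D-local and }n_{\min}\ge\alpha n\},\qquad \overline m_n=\max_{z\in\mathcal Z_{n,\alpha}}m(z),
$$

with $\max\varnothing=0$. We write $P_n$ for the empirical measure and "w.h.p." for "with probability tending to one".

## 4 Sharp Candidate-Set Size Guarantees

For centers $c=(c_1,\dots,c_k)\in\mathbb R^{dk}$, let $V_a(c)$ be the open Voronoi cell of $c_a$. Let $\gamma(x;c)\ge0$ be the difference between the two smallest values of $\|x-c_a\|^2$, counting ties.

Lyu et al. bound the margin $\gamma$ of a retained sample by the squared sample diameter over $n_{\min}$. This already costs a factor $\log n$ for Gaussian data. We replace the diameter by the distance of one partner, which must itself lie near a boundary.

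**Proposition 4.1 (Localization through a boundary partner).** *Let $z$ be D-local with $n_{\min}\ge4$, and put $r_i=\max_\ell\|x_i-\mu_\ell\|$. For every $i\in\mathcal B(z)$ there is an index $j$, possibly equal to $i$, such that*

$$
\gamma(x_h;\mu(z))\le\frac{23\,r_hr_j}{n_{\min}}+\frac{12\,r_j^2}{n_{\min}^2}\qquad\text{for }h\in\{i,j\}.
$$

To describe the centroid equations, define

$$
\psi(x;c)=\big((c_a-x)\mathbf 1\{x\in V_a(c)\}\big)_{a\in[k]},\qquad \Psi(c)=P\psi(\cdot\,;c),\qquad \Psi_n(c)=P_n\psi(\cdot\,;c).
$$

Let $\Omega$ be the open set of configurations with distinct centers and $P(V_a(c))>0$ for all $a$. On $\Omega$ we have $\Psi=\frac12\nabla W$, where $W(c)=P\min_a\|x-c_a\|^2$ is the population objective.

**Definition 4.2 (Regularity).** $P$ is *regular* if, for every compact $\mathcal C\subset\Omega$,

$$
\operatorname{vol}\{c\in\mathcal C:\|\Psi(c)\|\le\epsilon\}=O(\epsilon^{dk})\qquad\text{as }\epsilon\downarrow0 .
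$$

Regularity holds whenever $W$ has a nonsingular Hessian at each stationary point in $\Omega$, with saddle points allowed. Indeed, $\|\Psi(c)\|$ is then at least a constant multiple of $\|c-c^*\|$ near each zero $c^*$. Hence $\mathcal C$ contains finitely many zeros, and the set above lies in finitely many balls of radius $O(\epsilon)$.

**Theorem 4.3 (Sharp candidate-set size).** *Fix $k,d,\alpha$, and let $P$ satisfy (T).*

1. *W.h.p.,* $\displaystyle\ \overline m_n\le 16\,dk\,\frac{\log n}{\log\log n}$.
2. *If $P$ is regular, then $\overline m_n=O_{\mathbb P}(1)$ and $|\mathcal Z_{n,\alpha}|=O_{\mathbb P}(1)$.*

The proofs are in Appendix A. Part 1 improves Theorem 7.2 of Lyu et al. under weaker hypotheses, with a constant that depends on neither $P$ nor $\alpha$. Part 2 gives their conjectured rate for all admissible states simultaneously.

## 5 Automatic Occupancy and Generic Regularity

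We now show that the occupancy condition can often be dropped, and that regular distributions are abundant.

**Theorem 5.1 (Automatic occupancy).** *Suppose that $P$ is a Gaussian mixture, or has a bounded density and compact convex support. There is $\alpha=\alpha(P,k)>0$ such that w.h.p. every D-local state has $n_{\min}\ge\alpha n$.*

For these distributions, Theorem 4.3 therefore holds over *all* D-local states.

**Proposition 5.2 (Generic regularity).** *Fix $q\ge2dk$ and $\Sigma_1,\dots,\Sigma_q\succ0$. Let $\varphi_j$ be the density of $\mathcal N(0,\Sigma_j)$, and put $p(x)=\sum_{j=1}^q\lambda_j\varphi_j(x-\theta_j)$. Let $f$ be any density satisfying (T). For Lebesgue-almost every $(\theta,\lambda)\in\mathbb R^{dq}\times(0,\infty)^q$, the following distributions are regular:*

1. *the Gaussian mixture with density proportional to $p$;*
2. *the distribution with density proportional to $(1+p)f$.*

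Part 2 requires no smoothness of $f$. The perturbed density has the same support as $f$ and tends to $f$ uniformly as $\lambda\to0$. Both results are proved in Appendix B.

**Corollary 5.3 (Cost of a complete run).** *Let $P$ be regular and as in Theorem 5.1. Uniformly over initializations, BPS-2PLS performs $O_{\mathbb P}(1)$ screening rounds and searches $O_{\mathbb P}(1)$ sample pairs in total. Its total screening-and-search time is $O_{\mathbb P}(n\log n)$.*

*Proof.* The objective decreases strictly between rounds, so different rounds take place at different D-local states. A round searches at most $\binom m2$ pairs and costs $O(n\log n+m^2)$ for fixed $d,k$ (Lyu et al., Section 6). Apply Theorems 4.3 and 5.1. ∎

## 6 A Matching Lower Bound

Rotational symmetry creates a circle of population stationary points. The sample then has polynomially many D-local states, and one of them has a crowded boundary.

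**Theorem 6.1 (Lower bound for every safe rule).** *Let $d=k=2$ and $\alpha<1/2$. Let $P$ be rotation invariant and satisfy (T), with $f$ bounded away from zero on the unit disc. Let $f_1$ be the density of one coordinate, and put $\beta=\int|t|f_1(t)\,dt$. Suppose that $f_1$ is continuous at $0$ and $2\beta f_1(0)<1$. Then w.h.p.*

$$
\overline m_n\ \ge\ \max_{z\in\mathcal Z_{n,\alpha}}m^*(z)\ \ge\ \frac1{500}\,\frac{\log n}{\log\log n}.
$$

The proof is in Appendix C. The quantity $2\beta f_1(0)$ equals $16/(3\pi^2)$ for the uniform distribution on the unit disc, $2/\pi$ for $\mathcal N(0,\sigma^2I)$, and $(4+3\sqrt2)/(4\pi)$ for $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,2I)$. All three values are below one. Thus the rate in Theorem 4.3(1) is attained in both classes of Lyu et al., and regularity cannot be omitted from Theorem 4.3(2).

For a single planar Gaussian, the two regimes can be identified exactly (Appendix B.3).

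**Corollary 6.2 (Gaussian dichotomy).** *Let $d=k=2$ and $P=\mathcal N(0,\Sigma)$. If $\Sigma$ has distinct eigenvalues, the maximum of $m(z)$ over all D-local states is $O_{\mathbb P}(1)$. Otherwise it is $\Theta(\log n/\log\log n)$ w.h.p.*

## 7 Conclusion

The optimal uniform bound on the number of screened candidates is of order $\log n/\log\log n$ in general and of constant order for regular distributions. Gaussian mixtures and bounded densities with compact convex support need no occupancy assumption.

Our results are asymptotic for fixed $d$ and $k$, and they do not bound the time spent in one-point descent. The lower bound concerns the worst D-local state, which a particular run may never visit. For Gaussian mixtures with fewer than $2dk$ components, including the $k$-component model, Theorems 4.3 and 5.1 apply, but we have not shown that almost every such mixture is regular.

## Appendix A. Proofs for the Candidate-Set Size Guarantees

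In the appendices, $n$ is sufficiently large. The letter $C$ denotes positive constants that may depend on $P,k,d,\alpha$ and on fixed compact sets, and may change from line to line.

Let $\mathcal A$ be the VC class consisting of $\mathbb R^d$, all balls, and all intersections of at most $\max\{k,4\}$ open or closed halfspaces. We use three published facts.

**(F1)** By the maximal inequality for VC classes with a square-integrable envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1),

$$
\varepsilon_n:=\sup_{A\in\mathcal A}\big(|P_n(A)-P(A)|+\|(P_n-P)(x\mathbf 1_A)\|\big)=O_{\mathbb P}(n^{-1/2}).
$$

**(F2)** By the relative VC inequalities (Boucheron et al., 2005, Theorem 5.1), w.h.p. every $A\in\mathcal A$ satisfies

$$
\tfrac12nP(A)-C\log n\le nP_n(A)\le2nP(A)+C\log n .
$$

**(F3)** A sum of $N$ independent random vectors in $\mathbb R^d$, each with density at most $H$, has density at most $(e/N)^{d/2}H$ (Bobkov and Chistyakov, 2014, Theorem 1).

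### A.1 Localization through a Boundary Partner

*Proof of Proposition 4.1.* Since $n_{\min}\ge4$, each expression in (2) is at most $4r_ir_j/n_{\min}+3(r_i^2+r_j^2)/n_{\min}^2$. An interaction $I$ contains at most two such expressions. Also $|\eta|\le3/n_{\min}$ and $\|x_h-o\|\le r_h$ for every $h$, so the last two terms of (3) sum to at most $12r_ir_j/n_{\min}$.

If $U_i>0$, there are therefore a partner $i'$ and destinations $a\ne z_i$, $b\ne z_{i'}$ with

$$
0<g_i(a)+g_{i'}(b)+\frac{20r_ir_{i'}}{n_{\min}}+\frac{6(r_i^2+r_{i'}^2)}{n_{\min}^2}. \tag{4}
$$

Choose $j\in\{i,i'\}$ with $r_j=\max\{r_i,r_{i'}\}$, and fix $h\in\{i,i'\}$. By (1) and D-locality, each sample is assigned to a nearest center. Hence (1) bounds the gain of $h$ in (4) by $-\gamma(x_h;\mu(z))+3r_h^2/n_{\min}$. The other gain is nonpositive. Since $r_h^2\le r_hr_j$ and $r_ir_{i'}\le r_hr_j$, the claim follows. ∎

### A.2 Boundary Layers and Empirical Fixed Points

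Put $w(x)=1+\|x\|$ and $w_i=w(x_i)$. For $t\ge0$, define the boundary layer

$$
E_t(c)=\{x:\gamma(x;c)\le t\,w(x)^2\}.
$$

**Lemma A.1.** *Let $\mathcal C$ be a compact set of configurations with distinct centers, and fix $p\ge0$. For $c\in\mathcal C$ and $t,T\ge0$,*

$$
\int_{E_t(c)\cap\{w>T\}}w^p\,dP\le Ct\,e^{-T^2/C}. \tag{5}
$$

*Let also $c'\in\mathcal C$ and $\delta=\|c-c'\|$. Every $x\notin E_{C\delta}(c)$ lies in cells with the same label for $c$ and $c'$, and for all $x$,*

$$
|\gamma(x;c)-\gamma(x;c')|\le C\delta w(x),\qquad
\|\psi(x;c)-\psi(x;c')\|\le\delta+Cw(x)\mathbf 1\{x\in E_{C\delta}(c)\}. \tag{6}
$$

*Consequently $\Psi$ is Lipschitz on $\mathcal C$. So is $c\mapsto\int\psi(x;c)\tilde f(x)\,dx$ for any function with $|\tilde f|$ satisfying (T), with a constant depending only on $C_0$ and $\mathcal C$.*

*Proof.* The centers are uniformly separated on $\mathcal C$. On the shell $\ell\le w<\ell+1$, the layer is therefore covered by $\binom k2$ slabs of width $Ct(\ell+1)^2$, and has volume at most $Ct(\ell+1)^{d+1}$. The density on this shell is at most $C_0e^{-(\ell-1)^2/C_0}$. Summing over integers $\ell\ge1$ with $\ell+1>T$ gives (5).

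Passing from $c$ to $c'$ changes each squared distance by at most $C\delta w(x)$. This gives the statement about labels and the first bound in (6). The two values of $\psi$ differ by at most $\delta$ when the labels agree, and by at most $Cw(x)$ in any case. This gives the second bound. Integrating it and using (5) proves the Lipschitz claims. ∎

The next lemma collects known properties of D-local states. Inequality (7) follows the separation argument of Lyu et al.

**Lemma A.2.** *Suppose that the samples are distinct and $z$ is D-local. Then the centers are distinct, $\mathcal I_a=\{i:x_i\in V_a(\mu(z))\}$, and $\Psi_n(\mu(z))=0$. Moreover,*

$$
n_a/n\le C\|\mu_a-\mu_b\|+2\varepsilon_n\qquad(a\ne b). \tag{7}
$$

*Proof.* Suppose that $\mu_a=\mu_b$. The two clusters cannot both be singletons, so say $n_a\ge2$. A sample of $\mathcal I_a$ other than $\mu_a$ then has positive gain in (1), a contradiction.

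As the centers are distinct, the last two terms of (1) have positive sum. Each sample in a cluster of size at least two is therefore strictly nearest to its own center. The same is clear for singletons. This identifies the clusters with the cells and gives $\Psi_n(\mu(z))=0$.

Let $\delta=\|\mu_b-\mu_a\|$ and $v=(\mu_b-\mu_a)/\delta$. The numbers $\delta/2-\langle v,x_i-\mu_a\rangle$, for $i\in\mathcal I_a$, are nonnegative and have mean $\delta/2$. At least half of them lie in $[0,\delta]$, so a slab of width $\delta$ contains at least $n_a/2$ samples. By (T), this slab has probability at most $C\delta$, which proves (7). ∎

W.h.p., $P_n\|x\|^2\le C$ and $\varepsilon_n\le\alpha/4$. Every $z\in\mathcal Z_{n,\alpha}$ then satisfies

$$
\|\mu_a\|^2\le C/\alpha,\qquad \|\mu_a-\mu_b\|\ge\alpha/(2C),\qquad P(V_a(\mu(z)))\ge\alpha/2
$$

for all $a\ne b$. Cell probabilities are continuous at configurations with distinct centers, so these inequalities define a deterministic compact set $\mathcal C_0\subset\Omega$. For the rest of Appendix A, fix a compact neighborhood $\mathcal C\subset\Omega$ of $\mathcal C_0$.

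### A.3 A Local First-Moment Bound

For $c\in\mathcal C$ and an integer $L\ge0$, let $Y_L(c)$ count the states $z\in\mathcal Z_{n,\alpha}$ such that

$$
\mu(z)\in\mathcal C,\qquad \|\mu(z)-c\|\le1/n,\qquad m(z)\ge L.
$$

Set $Y_L(c)=0$ if $\max_iw_i>n$. We use the convention $0^0=1$.

**Lemma A.3.** *Uniformly over $c\in\mathcal C$ and $0\le L\le\log n$,*

$$
\mathbb E\,Y_L(c)\le Cn^{-dk/2}L^{-L/16}.
$$

*Proof.* Let $K$ be a large constant and $T=\max\{1,L^{3/4}\}$. Define

$$
E=E_{K/n}(c),\qquad E'=E_{KT/n}(c),\qquad N=\#\{i:x_i\in E\},\qquad S=\sum_{i:\,x_i\in E}w_i .
$$

Let $\mathcal D_L$ be the event that some sample in $E$ has $w_i>T$, or that $E'$ contains at least $L$ samples.

*Step 1: a deterministic bound.* Consider a state $z$ counted by $Y_L(c)$. By Lemmas A.1 and A.2, the labels of samples outside $E$ are determined by $c$. There are thus at most $k^N$ such states. Since $\Psi_n(\mu(z))=0$, summing (6) gives $\|n\Psi_n(c)\|\le C(1+S)$.

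Let $i\in\mathcal B(z)$, and take $j$ from Proposition 4.1. Using $r_h\le Cw_h$, $n_{\min}\ge\alpha n$, $w_j\le n$ and (6), we obtain $\gamma(x_h;c)\le Kw_hw_j/n$ for $h\in\{i,j\}$. In particular $x_j\in E$. If $w_j\le T$, then also $x_i\in E'$. Since $m(z)\ge L$, the event $\mathcal D_L$ occurs. Therefore

$$
Y_L(c)\le k^N\,\mathbf 1_{\mathcal D_L}\,\mathbf 1\{\|n\Psi_n(c)\|\le C(1+S)\}. \tag{8}
$$

*Step 2: samples near the boundary.* By (5), $P(E')\le CT/n$. For $L\ge1$, (5) and a union bound give

$$
\mathbb P(\mathcal D_L)\le Ce^{-L^{3/2}/C}+\frac{(CL^{3/4})^L}{L!}\le CL^{-L/8}. \tag{9}
$$

The final bound also holds for $L=0$. Next, $1+S\le\prod_{i:\,x_i\in E}(2w_i)$. Independence and (5) give

$$
\mathbb E\big[k^{2N}(1+S)^{2dk}\big]\le\Big(1+k^2\int_E(2w)^{2dk}\,dP\Big)^n\le(1+C/n)^n\le C. \tag{10}
$$

*Step 3: the remaining samples.* The sets $E'$ and $V_a(c)\setminus E'$, $a\in[k]$, partition $\mathbb R^d$. Since $P(E')\to0$ uniformly, there is a constant $\pi_0>0$ with $P(V_a(c)\setminus E')\ge\pi_0$ for all $a$, $c$ and $L$. Let $\mathcal G$ be the event that each $V_a(c)\setminus E'$ contains at least $\pi_0n/2$ samples. By Chernoff's bound, $\mathbb P(\mathcal G^c)\le ke^{-\pi_0n/8}$.

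Let the $\sigma$-field $\mathcal F$ record which part contains each sample, together with the positions of the samples in $E'$. Then $N$, $S$, $\mathcal D_L$ and $\mathcal G$ are $\mathcal F$-measurable. Given $\mathcal F$, the samples outside $E'$ are independent and have densities at most $C_0/\pi_0$.

The $a$-th block of $n\Psi_n(c)$ is an $\mathcal F$-measurable vector minus the sum of the samples in $V_a(c)\setminus E'$. The $k$ blocks are conditionally independent. By (F3), on $\mathcal G$ the conditional density of $n\Psi_n(c)$ in $\mathbb R^{dk}$ is at most $Cn^{-dk/2}$. Taking expectations in (8) yields

$$
\mathbb E\,Y_L(c)\le Cn^{-dk/2}\,\mathbb E\big[k^N(1+S)^{dk}\mathbf 1_{\mathcal D_L}\big]+\mathbb E\big[k^N\mathbf 1_{\mathcal G^c}\big].
$$

By Cauchy–Schwarz, (9) and (10), this is at most $Cn^{-dk/2}L^{-L/16}+Ce^{-\pi_0n/16}$. The first term dominates when $L\le\log n$. ∎

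### A.4 Integration over Center Configurations

*Proof of Theorem 4.3.* Let $\mathcal C'\subseteq\mathcal C$ be a deterministic Borel set. Let $\mathcal E(\mathcal C')$ be the event that $\max_iw_i\le n$ and that $\mathcal C'$ contains the ball of radius $1/n$ about $\mu(z)$ for every $z\in\mathcal Z_{n,\alpha}$. On this event, each state with $m(z)\ge L$ contributes the volume of that ball to $\int_{\mathcal C'}Y_L(c)\,dc$. Lemma A.3 and Fubini's theorem give

$$
\mathbb E\big[\mathbf 1_{\mathcal E(\mathcal C')}\,\#\{z\in\mathcal Z_{n,\alpha}:m(z)\ge L\}\big]\le Cn^{dk/2}\operatorname{vol}(\mathcal C')\,L^{-L/16}. \tag{11}
$$

For part 1, take $\mathcal C'=\mathcal C$ and $L=\lceil16dk\log n/\log\log n\rceil$. Then $\mathcal E(\mathcal C)$ holds w.h.p., $L\le\log n$, and $L^{-L/16}=n^{-dk+o(1)}$. The right side of (11) tends to zero, so $\overline m_n\le L-1$ w.h.p.

For part 2, fix $\delta>0$. On $\mathcal C$ we have $\|\Psi_n-\Psi\|\le C\varepsilon_n$, and $\Psi$ is Lipschitz. Since $\Psi_n(\mu(z))=0$, fact (F1) provides a constant $A$ such that $\mathbb P(\mathcal E(\mathcal C'))\ge1-\delta$ for all large $n$, where

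$$
\mathcal C'=\{c\in\mathcal C:\|\Psi(c)\|\le An^{-1/2}\}.
$$

By regularity, $n^{dk/2}\operatorname{vol}(\mathcal C')$ is bounded. Apply (11) with a fixed $L\ge1$, and again with $0$ in place of $L$. Markov's inequality gives

$$
\mathbb P(\overline m_n\ge L)\le\delta+C_\delta L^{-L/16},\qquad
\mathbb P(|\mathcal Z_{n,\alpha}|\ge L)\le\delta+C_\delta/L
$$

for all large $n$. Both sequences are therefore bounded in probability. ∎

## Appendix B. Proofs for Occupancy and Regularity

### B.1 Automatic Occupancy

*Proof of Theorem 5.1.* For a mixture with components $\mathcal N(\theta_\ell,\Sigma_\ell)$ of positive weight, put $\rho(x)=\min_\ell\|\Sigma_\ell^{-1/2}(x-\theta_\ell)\|$ and $C_1=1+Pe^{0.4\rho^2}<\infty$.

Call a data set *good* if its points are distinct and lie in the support of $P$, and $\varepsilon_n\le n^{-0.45}$. In the mixture case, also require $P_ne^{0.4\rho^2}\le C_1$. The data set is good w.h.p.

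If the theorem fails, there is a deterministic sequence of good data sets and D-local states with $n\to\infty$ and $n_{\min}/n\to0$. Pass to a subsequence on which each center either converges or tends to infinity in norm.

*Step 1: no center diverges.* This is clear for compact support, so consider a mixture and suppose that some center diverges. Passing to a further subsequence, let $a$ be the label of the largest cluster with a divergent center. Put

$$
R=\|\mu_a\|,\qquad u=\mu_a/R,\qquad \sigma^2=\max_\ell u^\top\Sigma_\ell u,\qquad R_0=\max_\ell\|\theta_\ell\|,\qquad t=(R-R_0)/\sigma.
$$

Here $\sigma$ is bounded above and away from zero, so $t\to\infty$. Every $x$ satisfies $\langle u,x\rangle\le R_0+\sigma\rho(x)$. The average of $\rho$ over cluster $a$ is therefore at least $t$, and Jensen's inequality gives

$$
1\le n_a\le C_1ne^{-0.4t^2}. \tag{12}
$$

Let $\ell$ attain the maximum defining $\sigma$, and let $B$ be the unit ball about $y=0.55R\,\Sigma_\ell u/\sigma^2$. Then $\|y\|=O(R)$ and $\langle y,u\rangle=0.55R$. For $x\in B$ and any convergent center $\mu_b$,

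$$
\|x-\mu_b\|^2-\|x-\mu_a\|^2=0.1R^2+O(R)>0 .
$$

All samples in $B$ thus belong to clusters with divergent centers. By the choice of $a$ and (12), $P_n(B)\le kC_1e^{-0.4t^2}$.

On the other hand, $y^\top\Sigma_\ell^{-1}y=0.55^2R^2/\sigma^2$. Component $\ell$ alone gives

$$
P(B)\ge\exp\big(-\tfrac12\,0.55^2\,t^2-O(t)\big)\ge e^{-0.16t^2}\ge(C_1n)^{-0.4},
$$

where the last step uses (12). As $\varepsilon_n\le n^{-0.45}$, it follows that $P_n(B)\ge\frac12e^{-0.16t^2}$. The two bounds on $P_n(B)$ are incompatible as $t\to\infty$.

*Step 2: no cluster vanishes.* All centers now converge. Along a subsequence, fix a label $a$ with $n_a/n\to0$, and let $x_*$ be the limit of $\mu_a$. The support of $P$ is closed and convex in both cases, so it contains $x_*$.

Let $\mathcal L$ be the set of labels whose centers converge to $x_*$. Every $b\in\mathcal L$ has $n_b/n\to0$: this holds for $b=a$ by choice, and for $b\ne a$ by (7). A sufficiently small fixed ball $B$ about $x_*$ eventually contains only samples with labels in $\mathcal L$. Hence $P_n(B)\to0$, which contradicts $P(B)>0$ and $\varepsilon_n\to0$. ∎

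### B.2 Generic Regularity

*Proof of Proposition 5.2.* Multiplying a density by a positive constant does not affect Definition 4.2. We therefore treat both cases through the unnormalized density $f_0+gp$, where $(f_0,g)$ is $(0,1)$ or $(f,f)$. The set $\Omega$ does not depend on $(\theta,\lambda)$, and

$$
\Psi(c)=\Psi_0(c)+A_\theta(c)\lambda .
$$

Here $\Psi_0(c)=\int\psi(x;c)f_0(x)\,dx$, and the $j$-th column of $A_\theta(c)$ is $\int\psi(x;c)g(x)\varphi_j(x-\theta_j)\,dx$.

*Step 1: for almost every $\theta$, the matrix $A_\theta(c)$ has rank $dk$ at every $c\in\Omega$.* For a unit vector $v\in\mathbb R^{dk}$, put

$$
u_j(\theta_j,c,v)=\int\langle v,\psi(x;c)\rangle\,g(x)\,\varphi_j(x-\theta_j)\,dx .
$$

Some block $v_a$ is nonzero, and $V_a(c)\cap\{g>0\}$ has positive volume. Thus $\langle v,\psi(\cdot\,;c)\rangle g$ is not zero almost everywhere. It has at most linear growth, and Gaussian convolution is injective on such functions by uniqueness of the Laplace transform. So $u_j$ is a real-analytic function of $\theta_j$ that does not vanish identically. By Lemma A.1, $u_j$ and all its $\theta_j$-derivatives are locally Lipschitz in $(\theta_j,c,v)$.

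If the rank is below $dk$, there is a unit vector $v$ with $u_j=0$ for all $j$. Consider a nonvanishing $\theta_j$-derivative of lowest order. It provides a multi-index $\nu_j$ and a coordinate $e_j$ of $\theta_j$ such that

$$
\partial^{\nu_j}u_j=0,\qquad \partial_{e_j}\partial^{\nu_j}u_j\ne0\qquad(j=1,\dots,q). \tag{13}
$$

Fix one of the countably many choices of $(\nu_j,e_j)_j$, and consider a small product neighborhood of a solution $(\theta,c,v)$ of (13). There $\partial^{\nu_j}u_j$ is monotone in coordinate $e_j$ with slope bounded away from zero, and is Lipschitz in its other arguments. On the solution set, the $q$ selected coordinates are therefore Lipschitz functions of the remaining variables.

Those variables have dimension $(dq-q)+dk+(dk-1)<dq$. The corresponding values of $\theta$ thus lie in a Lipschitz image of a lower-dimensional set, which is null in $\mathbb R^{dq}$. Countably many neighborhoods cover all solutions, and Step 1 follows.

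*Step 2: almost every $\lambda$ gives a regular distribution.* Fix $\theta$ as in Step 1. Cover $\Omega$ by the interiors of countably many closed balls $B\subset\Omega$, on each of which some $dk$ fixed columns of $A_\theta(c)$ form an invertible matrix $A'(c)$. On one such ball, split $A_\theta=(A',A'')$ and $\lambda=(\lambda',\lambda'')$. Then

$$
\|\lambda'-\tau(c)\|\le C\|\Psi(c)\|,\qquad\text{where }\tau(c)=-A'(c)^{-1}\big(\Psi_0(c)+A''(c)\lambda''\big).
$$

For fixed $\lambda''$, let $Q$ be the image under $\tau$ of Lebesgue measure on $B$. This is a finite Borel measure on $\mathbb R^{dk}$. By Lebesgue's differentiation theorem for measures, for almost every $\lambda'$ the ball of radius $\epsilon$ about $\lambda'$ has $Q$-measure $O(\epsilon^{dk})$. For such $\lambda'$,

$$
\operatorname{vol}\{c\in B:\|\Psi(c)\|\le\epsilon\}=O(\epsilon^{dk}).
$$

This is a Borel condition on $(\theta,\lambda)$, since it can be tested at dyadic $\epsilon$. By Fubini's theorem, for almost every $(\theta,\lambda)$ it holds on all the balls. Finitely many of them cover any compact subset of $\Omega$. ∎

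### B.3 The Gaussian Dichotomy

*Proof of Corollary 6.2.* By Theorems 4.3, 5.1 and 6.1, it suffices to prove regularity when the eigenvalues are distinct. Write $c_{1,2}=o\pm ru$ with $r>0$ and $\|u\|=1$. Put $\sigma(u)^2=u^\top\Sigma u$ and $t=\langle o,u\rangle/\sigma(u)$. With $Z$ standard normal,

$$
W=\operatorname{tr}\Sigma+\|o\|^2+r^2-2r\sigma(u)\,\mathbb E|Z-t| .
$$

At a stationary point, projecting the centroid equations onto $u$ gives $2t=\mathbb E[Z\mid Z>t]+\mathbb E[Z\mid Z<t]$. The derivative of each conditional mean is one minus the corresponding conditional variance, hence below one. The only solution is therefore $t=0$.

Stationarity now forces $o=0$ and $r=\sqrt{2/\pi}\,\sigma(u)$, with $u$ an eigenvector of $\Sigma$. Near such a point, up to terms of third order,

$$
W=\operatorname{tr}\Sigma-\tfrac2\pi\sigma(u)^2+\big(r-\sqrt{2/\pi}\,\sigma(u)\big)^2+\|o\|^2-\tfrac2\pi\langle o,u\rangle^2 .
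$$

For distinct eigenvalues, the critical points of $\sigma(u)^2$ on the circle are nondegenerate. The Hessian of $W$ is thus nonsingular, and $P$ is regular. ∎

## Appendix C. Proof of the Lower Bound

We first find polynomially many directions in which the sample is locally most spread out. Each direction gives a D-local state whose gains stay below $-n^{-5/4}$. We then perturb the sample without changing its distribution, and show that one of these states acquires a crowded boundary.

We use three further published facts.

**(F4)** Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). Let $S$ be a sum of independent centered vectors $\xi_i\in\mathbb R^M$, let $\delta>0$, and put $\Gamma=M\delta^{-3}\sum_i\mathbb E\|\xi_i\|^3$. Then $S$ can be coupled with a centered Gaussian vector $S'$ of the same covariance so that $\mathbb P(\|S-S'\|>3\delta)\le C\,\Gamma(1+|\log\Gamma|/M)$, where $C$ is universal.

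**(F5)** Lévy's downcrossing theorem (Mörters and Peres, 2010, Chapter 6). Fix $t>0$ and a sequence $\eta_M\downarrow0$. Let $D_M$ count the downcrossings of $[-\eta_M,\eta_M]$ up to time $t$ by a Brownian motion started at $0$. Then $\eta_MD_M$ converges almost surely to a positive limit.

**(F6)** On a finite interval, a Brownian motion plus the time integral of a continuous adapted process has a law absolutely continuous with respect to Wiener measure (Liptser and Shiryaev, 2001, Theorem 7.4).

### C.1 Many Locally Optimal Directions

Put

$$
u_\theta=(\cos\theta,\sin\theta),\qquad A_n(\theta)=P_n|\langle x,u_\theta\rangle|,\qquad M=\lfloor n^{1/20}\rfloor,\qquad\theta_j=\pi j/M .
$$

The function $A_n$ has period $\pi$, so we read indices modulo $M$. Call $j$ a *peak* if $A_n(\theta_j)\ge A_n(\theta_{j\pm1})+n^{-0.65}$ for both signs.

**Lemma C.1.** *W.h.p. there are at least $M^{1/4}$ peaks at pairwise cyclic distance at least $3$.*

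*Proof.* Let $B$ be a standard Brownian motion, let $\sigma^2=P\|x\|^2/\pi$, and define

$$
G(\theta)=\sigma\int_0^\pi|\sin(\theta-\phi)|\,dB(\phi),\qquad \Delta_j=G(\theta_{j+1})-G(\theta_j).
$$

The process $G$ is stationary and has period $\pi$. Put $\zeta=\int_0^\pi u_\phi\,dB(\phi)$. Stochastic Fubini and integration by parts show that $G'=\sigma Y$, where for $\theta\in[0,\pi]$,

$$
Y(\theta)=2B(\theta)-2\int_0^\theta\sin(\theta-\phi)B(\phi)\,d\phi-\langle\zeta,u_\theta\rangle. \tag{14}
$$

In particular, the periodic process $Y$ is almost surely Hölder continuous with exponent $0.4$.

*Crossings of $Y$.* Consider the following property of a path on $[0,3\pi/4]$: if it has a zero in $[0,\pi/2]$, then for all large $M$ it has at least $M^{0.3}$ downcrossings of $[-M^{-1/3},M^{-1/3}]$. By (F5) and the strong Markov property, $y_0+2B$ has this property almost surely for every constant $y_0$. By (F6), so does the right side of (14) when $\zeta$ is replaced by any fixed vector.

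The vector $\int_{3\pi/4}^\pi u_\phi\,dB(\phi)$ is a nondegenerate Gaussian independent of $B|_{[0,3\pi/4]}$. The joint law of $(B|_{[0,3\pi/4]},\zeta)$ is therefore absolutely continuous with respect to the product of Wiener and Lebesgue measures. It follows that $Y$ has the property almost surely, and by stationarity so does $Y(\cdot+\pi/2)$. Since $G(0)=G(\pi)$, the process $Y$ has a zero in $[0,\pi]$. Thus, for all large $M$, it has at least $M^{0.3}$ such downcrossings within an interval of length $3\pi/4$.

*Sign changes of the increments.* The oscillation of $Y$ on a grid interval is $O(M^{-0.4})=o(M^{-1/3})$. Each downcrossing therefore starts in a grid interval on which $Y>0$ and ends in one on which $Y<0$. Its time span contains a grid point $\theta_j$ with $\Delta_{j-1}>0>\Delta_j$, since almost surely no increment vanishes. Different downcrossings give different indices.

Moreover, $\operatorname{Var}\Delta_j\sim\sigma^2\pi^3/(2M^2)$. A union bound gives $\mathbb P(\min_j|\Delta_j|\le2M^{-3})\le C/M$.

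*Transfer to the sample.* Let $S\in\mathbb R^M$ have coordinates $S_j=\sqrt n\,(A_n(\theta_{j+1})-A_n(\theta_j))$. By rotation invariance, $|\langle x,u_\theta\rangle|=\|x\|\,|\sin(\theta-\phi)|$ for all $\theta$, where $\phi$ is uniform on $[0,\pi)$ and independent of $\|x\|$. Hence $S$ is a sum of $n$ independent centered vectors and has the covariance of $(\Delta_j)_j$. The $i$-th summand has norm at most $\pi\|x_i\|/\sqrt{nM}$.

Apply (F4) with $3\delta=M^{-3}$. Then $\Gamma=O(n^{-1/2}M^{17/2})\to0$, so under the coupling $\max_j|S_j-\Delta_j|\le M^{-3}$ w.h.p. Since $n^{-1/2}M^{-3}\ge n^{-0.65}$, each of the $M^{0.3}$ indices found above is a peak. A greedy choice keeps at least a fifth of them at pairwise distance at least $3$. ∎

### C.2 Stable D-Local States

**Lemma C.2.** *W.h.p. there are between $M^{1/4}$ and $M$ states with the following properties, where the error terms are uniform.*

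1. *The centers are $\mu_{1,2}=o\pm ru_\theta$, with $\|o\|\le n^{-2/5}$ and $|r-\beta|\le n^{-2/5}$. Both clusters have size $(\frac12+o(1))n$.*
2. *Every one-point gain is at most $-n^{-5/4}$.*
3. *The angles $\theta$ of different states are at distance at least $\pi/M$ modulo $\pi$.*

*Proof.* Put $s_n=n^{-2/5}$ and $W_n(c)=P_n\min_a\|x-c_a\|^2$. For each $j\in\{1,\dots,M\}$, define the deterministic compact window

$$
\mathcal W_j=\{(o+ru_\theta,\ o-ru_\theta):\ \|o\|\le s_n,\ |r-\beta|\le s_n,\ \theta_{j-1}\le\theta\le\theta_{j+1}\}.
$$

Work on the event that Lemma C.1 holds, $\varepsilon_n\le n^{-0.45}$, $\max_i\|x_i\|\le\log n$ and $P_n\|x\|\le C$. This event holds w.h.p. On it, $\|P_nx\|$ and $\sup_\theta|A_n(\theta)-\beta|$ are at most $2\varepsilon_n=o(s_n)$.

*Step 1: interior minimizers.* Uniformly in $\theta$ and $|s|\le s_n$,

$$
P_n|\langle x,u_\theta\rangle-s|-A_n(\theta)=\int_0^s\big(2P_n\{\langle x,u_\theta\rangle\le t\}-1\big)\,dt=f_1(0)s^2+o(s_n^2).
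$$

Since $\min_a\|x-c_a\|^2=\|x-o\|^2+r^2-2r|\langle x-o,u_\theta\rangle|$, we obtain, uniformly on the windows,

$$
W_n=P_n\|x\|^2-A_n(\theta)^2+\Big[(r-\beta)^2+\|o\|^2-2\beta f_1(0)\langle o,u_\theta\rangle^2\Big]+o(s_n^2). \tag{15}
$$

The bracket is at least $(1-2\beta f_1(0))\big((r-\beta)^2+\|o\|^2\big)$.

Let $j$ be one of the peaks from Lemma C.1. Let $\hat c$, with parameters $(\hat o,\hat r,\hat\theta)$, minimize $W_n$ on $\mathcal W_j$. Comparison with $(0,\beta,\hat\theta)$ in (15) shows that $\|\hat o\|$ and $|\hat r-\beta|$ are $o(s_n)$. Comparison with $(0,\beta,\theta_j)$ shows that $A_n(\hat\theta)\ge A_n(\theta_j)-o(n^{-0.8})$.

As $j$ is a peak and $A_n$ is $C$-Lipschitz, $\hat\theta$ is at distance at least $n^{-0.65}/C$ from $\theta_{j\pm1}$. Consequently $\mathcal W_j$ contains the ball of radius $n^{-0.7}$ about $\hat c$.

Let $z$ assign each sample to a nearest center of $\hat c$. Both clusters have size $(\frac12+o(1))n$, because $\hat o\to0$ and $\varepsilon_n\to0$. The function $c\mapsto\sum_i\|x_i-c_{z_i}\|^2$ dominates $nW_n$ and equals it at $\hat c$, so it has a local minimum there. Hence $\mu(z)=\hat c$ and $F(z)=nW_n(\hat c)$. These states have properties 1 and 3.

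*Step 2: isolation.* For any window $\mathcal W_j$, sample $i$ and label $a\in\{1,2\}$, put

$$
\Phi_{i,a}=\min_{c\in\mathcal W_j}\Big(\|x_i-c_a\|^2+\sum_{i'\ne i}\min_b\|x_{i'}-c_b\|^2\Big).
$$

Fix all samples except $x_i$. Then $\Phi_{i,a}-\|x_i\|^2$ is a minimum of affine functions of $x_i$ with gradients $-2c_a$. On $\mathcal W_j$ we have $\langle c_1,u_{\theta_j}\rangle\ge\beta/2$ and $\langle c_2,u_{\theta_j}\rangle\le-\beta/2$. Thus $\Phi_{i,2}-\Phi_{i,1}$ increases at rate at least $2\beta$ as $x_i$ moves in direction $u_{\theta_j}$. By (T) and Fubini's theorem,

$$
\mathbb P\big(|\Phi_{i,2}-\Phi_{i,1}|\le n^{-5/4}\big)\le Cn^{-5/4}.
$$

Since $nM\,n^{-5/4}\to0$, w.h.p. all these differences exceed $n^{-5/4}$ in absolute value, for all $i$ and $j$.

For the state $z$ built in $\mathcal W_j$, we have $F(z)=\Phi_{i,z_i}=\min_a\Phi_{i,a}$. Moving sample $i$ to the other label $a$ shifts the means by $O(\log n/n)$, so they remain in $\mathcal W_j$. The new objective is therefore at least $\Phi_{i,a}\ge F(z)+n^{-5/4}$. This is property 2. ∎

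### C.3 Resampling near the Boundaries

*Proof of Theorem 6.1.* Put

$$
\Lambda=(\log n)^2,\qquad h=\Lambda/n,\qquad L=\Big\lceil\frac{\log n}{500\log\log n}\Big\rceil,\qquad \mathcal R=\{x:\tfrac14\le\|x\|\le1\}.
$$

Form new samples $x_i'$ independently as follows. A sample at $x\in\mathcal R$ jumps to $x'$ according to the subprobability density

$$
\frac{\mathbf 1\{x'\in\mathcal R,\ \|x'-x\|\le h\}}{\Lambda h^2f(x)},
$$

and otherwise stays in place. Samples outside $\mathcal R$ never move. The probability of a jump is at most $C/\Lambda$. Multiplying the jump density by $f(x)$ makes it symmetric in $(x,x')$, so the kernel preserves $P$. Thus $x_1',\dots,x_n'$ are again i.i.d. from $P$, and it suffices to prove the theorem for them.

Condition on an original sample that satisfies Lemma C.2, (F2) and $\max_i\|x_i\|\le\log n$, and has at most $n^{1/4}$ points within distance $h$ of $\partial\mathcal R$. These conditions hold w.h.p.; the last follows from Markov's inequality, as the expected count is $O(\Lambda)$. We keep the labels of the states from Lemma C.2 while the samples move.

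*Step 1: the means barely move.* The displacements $x_i'-x_i$ are independent and have norm at most $h$. They are centered unless $x_i$ is within distance $h$ of $\partial\mathcal R$. Their sum over any fixed cluster thus has mean of norm at most $n^{1/4}h$ and total variance at most $nh^2$. By Chebyshev's inequality, its norm exceeds $n^{-0.4}$ with probability at most $C\Lambda^2n^{-0.2}$.

There are at most $2M$ clusters in all, so w.h.p. all their means move by $O(n^{-1.4})$. At a point of norm at most $\log n$, using the new means instead of the old ones then changes (1) by

$$
O(n^{-1.4}\log n)=o(n^{-5/4}). \tag{16}
$$

*Step 2: one boundary becomes crowded.* Fix one of the states, with old means $o\pm ru$. Use coordinates $x=o+\xi u+yu^\perp$, so that cluster 1 lies in $\{\xi>0\}$. For a point with label 1, $\xi=O(1/n)$ and $|y|\le1$, formula (1) with the old means gives a gain $g$ satisfying

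$$
ng=-4\beta n\xi+4(\beta^2+y^2)+o(1). \tag{17}
$$

Define the target region and the set of nearby samples by

$$
\mathcal T=\{0\le y\le\tfrac45,\ \ \beta^2\le4\beta n\xi-4(\beta^2+y^2)\le2\beta^2\},\qquad
\mathcal J=\{i:x_i\in\mathcal R,\ |\xi_i|\le2h\}.
$$

By (F2), $|\mathcal J|\le C\Lambda$. Also by (F2), the rectangle $\{0<\xi\le h/2,\ \frac12\le y\le\frac34\}\subset\mathcal R$ contains at least $\Lambda/C-C\log n\ge L$ samples. Designate $L$ of them. They belong to $\mathcal J$ and have label 1.

For a designated sample $i$, the part of $\mathcal T$ with $|y-y_i|\le h/2$ lies in $\mathcal R$ and within distance $h$ of $x_i$. Its area is $\beta h/(4n)$. The sample therefore jumps into $\mathcal T$ with probability at least $\beta/(4C_0\Lambda^2)\ge(\log n)^{-5}$.

Say that the state *succeeds* if all designated samples jump into $\mathcal T$ and all other samples of $\mathcal J$ stay in place. This has probability at least

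$$
(\log n)^{-5L}(1-C/\Lambda)^{C\Lambda}=n^{-1/100-o(1)} .
$$

The sets $\mathcal J$ of different states are disjoint. Indeed, a common sample would have inner product at most $2n^{-2/5}$ in absolute value with both directions $u$. By property 3, its norm would be at most $4n^{-2/5}/\sin(\pi/M)<1/4$, so it would lie outside $\mathcal R$.

The successes of different states are thus independent. There are at least $M^{1/4}\sim n^{1/80}$ states, so w.h.p. one of them succeeds.

*Step 3: a successful state is D-local and has many improving pairs.* Suppose that Step 1 holds and a state $z$ succeeds. In the new data set, there are three kinds of samples.

- A sample that did not move has gain at most $-n^{-5/4}+o(n^{-5/4})<0$, by property 2 and (16).
- A designated sample has $ng\in[-2\beta^2-o(1),\,-\beta^2+o(1)]$, by (16) and (17).
- Any other sample that moved started in $\mathcal R$ with $|\xi|>2h$. It ends in $\mathcal R$, on the same side, with $|\xi|>h$. Hence $ng\le-4r\Lambda+C<0$.

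So $z$ is D-local for the new data. Its cluster sizes are $(\frac12+o(1))n$, and therefore $z\in\mathcal Z_{n,\alpha}$.

Finally, move two designated samples $i\ne j$ together from cluster 1 to cluster 2. At their new positions $y_i,y_j\ge0$, and both $q_1$ and $q_2$ in (2) equal $\beta^2+y_iy_j+o(1)$. By the first row of Table 1, $n$ times the joint gain is

$$
n\big(g_i(2)+g_j(2)+I_1^-+I_2^+\big)\ge-4\beta^2+8(\beta^2+y_iy_j)-o(1)>0 .
$$

Every designated sample belongs to an improving pair, so $m(z)\ge m^*(z)\ge L$. ∎
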